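# Polyhedral Structure Norms with the Smallest Relative Diameter Come from Root Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative diameter of Jalali, Javanmard and Fazel takes the place of sparsity in error bounds for regularized regression. For the $\ell_1$ norm it equals $2\sqrt s$ at an $s$-sparse vector, and for any norm generated by unit atoms it is at least $2$ at every atom. We ask which finite dictionaries do as well as an orthonormal basis, and classify them. The relative diameter equals $2$ at every atom if and only if the dictionary is the set of unit roots of a finite reflection group with no component of type $\mathsf B_n$, $n\ge14$. It is at most $2\sqrt s$ at every combination of $s$ atoms if and only if there is also no component of type $\mathsf D_n$, $n\ge 9$. No symmetry of the dictionary is assumed. We also prove that a separated dictionary which nearly attains the value $2$ is close to one of these root systems, at the optimal rate and with constants independent of the dimension.

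## 1 Introduction

A standard way to build a regularizer is to list the simplest models, normalize them, and take their convex hull as a unit ball (Chandrasekaran et al., 2012). Jalali, Javanmard and Fazel (2019) call the result a *structure norm*. For measurements $y=X\beta^\star+\epsilon$ they study the estimator
$$\widehat\beta\in\operatorname*{argmin}_\beta\ \frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|.$$
They show that $\|\widehat\beta-\beta^\star\|_2\le 6\lambda\varphi(\beta^\star)/\alpha$ whenever $\lambda\ge\|\frac2nX^{\sf T}\epsilon\|^\star$. Here $\alpha$ is a restricted eigenvalue constant, $\mathcal B^\star$ is the dual unit ball, and
$$\varphi(\beta)=\max_{z\in\mathcal B^\star}\operatorname{dist}\big(z,\partial\|\beta\|\big)$$
is the *relative diameter*. The identity $\varphi^2(\beta)=4\|\beta\|_0$ for the $\ell_1$ norm recovers the usual Lasso guarantee.

That work evaluates or bounds $\varphi$ for several given norms. We take up the reverse question: *which dictionaries make the relative diameter as small as it is for the Lasso?* One might expect correlation between atoms to always have a cost, so that only orthonormal bases qualify. This is true for linearly independent dictionaries. Some redundant and highly correlated dictionaries qualify as well, and we find all of them.

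### 1.1 Summary of Technical Contributions

The starting point is a rigidity theorem.

1. If the subdifferential at every atom is symmetric about that atom, then the dictionary is a root system (Section 3).

We then apply it to the relative diameter.

2. We classify the dictionaries with $\varphi=2$ at all atoms, and those obeying the Lasso bound at all vectors (Section 4). The two dimension thresholds in the answer both occur among doubly-sparse norms.
3. We prove a dimension-free stability version of the first classification (Section 5).

Case computations and the proof of stability are in the appendices.

**Notations.** A *dictionary* is a finite set $\mathcal A=-\mathcal A$ of unit vectors, called *atoms*, spanning $\mathbb R^p$. We write $\|\cdot\|$ for the norm with unit ball $\mathcal B=\operatorname{conv}\mathcal A$. These are exactly the polyhedral structure norms, and they satisfy $\|v\|_2\le\|v\|$. We have
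$$\mathcal B^\star=\{z:\langle a,z\rangle\le1\ \ \forall a\in\mathcal A\},\qquad F(\beta)\equiv\partial\|\beta\|=\{z\in\mathcal B^\star:\langle\beta,z\rangle=\|\beta\|\}.$$
The *sparsity* $s(\beta)$ is the least number of atoms whose span contains $\beta$. Distances are Euclidean. For a unit vector $a$, put $\sigma_av=2\langle a,v\rangle a-v$, so that $-\sigma_a$ is the reflection in $a^\perp$.

## 2 Motivation: Matching the Lasso

In denoising, $\varphi$ is exactly the worst-case error. Our question therefore concerns the estimator itself, and not only a bound for it. The next lemma is a deterministic counterpart of the analysis of Oymak and Hassibi (2016).

**Lemma 2.1.** *Let $\widehat\beta$ minimize $\frac12\|\beta+\epsilon-u\|_2^2+\lambda\|u\|$ over $u$. Then $\max_{\|\epsilon\|^\star\le\lambda}\|\widehat\beta-\beta\|_2=\lambda\varphi(\beta)$ for all sufficiently small $\lambda>0$.*

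*Proof.* Let $f$ be the support function of $F(\beta)$. The minimizer of $\frac12\|\epsilon-v\|_2^2+\lambda f(v)$ is $\epsilon$ minus its projection onto $\lambda F(\beta)$. Its length is $\operatorname{dist}(\epsilon,\lambda F(\beta))\le\lambda\varphi(\beta)$. Since the norm is polyhedral, $\|\beta+v\|=\|\beta\|+f(v)$ near $v=0$. For small $\lambda$ this minimizer is therefore $\widehat\beta-\beta$. Now maximize over $\epsilon\in\lambda\mathcal B^\star$. ∎

No dictionary improves on the Lasso at an atom, and matching it forces a symmetry.

**Lemma 2.2.** *Every atom has $\varphi(a)\ge2$. If $\varphi^2(a)\le4+\eta^2$, then $\operatorname{dist}(2a-z,F(a))\le\eta$ for all $z\in F(a)$.*

*Proof.* The set $F(a)$ contains $a$ and lies in the hyperplane $\langle a,\cdot\rangle=1$. For $z\in F(a)$, the point $-z\in\mathcal B^\star$ is at distance $2$ from this hyperplane and projects to $2a-z$. Hence $\varphi^2(a)\ge4+\operatorname{dist}^2(2a-z,F(a))$. ∎

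Thus $4$ is the smallest constant that can appear in the *Lasso bound*
$$\varphi^2(\beta)\le4\,s(\beta)\quad\text{for all }\beta.\tag{2.1}$$

## 3 Symmetric Subdifferentials and Root Systems

### 3.1 Definition and Characterization

A dictionary is a *root system* if $\sigma_a\mathcal A=\mathcal A$ for every atom $a$. All roots have unit length here, and no integrality is required. By the classification of finite reflection groups (Humphreys, 1990, Chapter 2), a root system is a union of mutually orthogonal irreducible *components* of the following types:

- $\mathsf A_n$, $n\ge1$: the vectors $(e_i-e_j)/\sqrt2$, $i\ne j$, in the zero-sum hyperplane of $\mathbb R^{n+1}$;
- $\mathsf B_n$, $n\ge3$: the vectors $(\pm e_i\pm e_j)/\sqrt2$, $i\neq j$, and $\pm e_i$ in $\mathbb R^n$;
- $\mathsf D_n$, $n\ge4$: the vectors $(\pm e_i\pm e_j)/\sqrt2$, $i\ne j$, in $\mathbb R^n$;
- $\mathsf I_2(m)$, $m\ge4$: the vertices of a regular $2m$-gon;
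- the exceptional types $\mathsf E_6,\mathsf E_7,\mathsf E_8,\mathsf F_4,\mathsf H_3,\mathsf H_4$.

**Theorem 3.1 (Rigidity).** *A dictionary satisfies $F(a)=2a-F(a)$ for every atom $a$ if and only if it is a root system.*

Equivalently, the spherical Voronoi cells of a dictionary are all symmetric about their sites exactly when it is a root system.

We first record some identities. Fix an atom $a$, and consider stereographic projection from $a$:
$$P(c)=\frac{c-\langle a,c\rangle a}{1-\langle a,c\rangle}\in a^\perp,\qquad P^{-1}(v)=\frac{2v+(\|v\|_2^2-1)a}{\|v\|_2^2+1}.\tag{3.1}$$
It satisfies $P(\sigma_ac)=-P(c)$. Let $K_a=\operatorname{conv}P(\mathcal A\setminus\{a\})$. For $w\perp a$, we have $a+w\in F(a)$ exactly when $\langle P(c),w\rangle\le1$ for all atoms $c\ne a$. Since $0=P(-a)\in K_a$, *the sets $K_a$ and $F(a)-a$ are polar to each other in $a^\perp$.*

For distinct atoms $a,b,c$, put
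$$\gamma=\langle a,b\rangle,\quad x=\langle a,c\rangle,\quad y=\langle b,c\rangle,\quad \Delta(c)=\langle c-a,c-b\rangle=1+\gamma-x-y.$$
Direct expansion gives
$$\langle b,P(b)\rangle=1+\gamma,\qquad \langle b,P(c)\rangle=1+\gamma-\frac{\Delta(c)}{1-x},\tag{3.2}$$
and
$$x-\gamma=1-y-\Delta(c),\quad y-\gamma=1-x-\Delta(c),\quad \langle a,\sigma_cb\rangle-\gamma=2\big[(1-x)(1-y)-\Delta(c)\big].\tag{3.3}$$

*Proof of Theorem 3.1.* In a root system, $\sigma_a$ preserves $\mathcal B^\star$ and acts on $F(a)$ as $z\mapsto2a-z$.

Conversely, assume the symmetry, so that $K_a=-K_a$ for all $a$. Suppose that $\sigma_ab\notin\mathcal A$ for some atoms $a,b$, and choose such a pair with $\gamma=\langle a,b\rangle$ maximal. Clearly $b\ne a$.

Suppose first that $\Delta(c)>0$ for every atom $c\ne a,b$. By (3.2), $P(b)$ is a vertex of $K_a$. So $-P(b)=P(\sigma_ab)$ is a vertex too, and therefore $\sigma_ab$ is an atom. This is a contradiction.

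Hence $\Delta(c)\le0$ for some atom $c\ne a,b$. By (3.3), each of $x$, $y$ and $\langle a,\sigma_cb\rangle$ exceeds $\gamma$. Maximality of $\gamma$ shows in turn that
$$b_1=\sigma_cb,\qquad b_2=\sigma_ab_1,\qquad c_2=\sigma_ac$$
are atoms. Moreover, $\langle c_2,b_2\rangle=\langle c,b_1\rangle=y>\gamma$. So $\sigma_{c_2}b_2=\sigma_a\sigma_cb_1=\sigma_ab$ is an atom, again a contradiction. ∎

### 3.2 Existing Approaches

Rajan and Shende (1996) characterize root lattices as the lattices whose Voronoi cell is determined by the minimal vectors. The facets of a lattice Voronoi cell are automatically symmetric. Theorem 3.1 therefore extends their result to configurations with no underlying lattice, where the non-crystallographic types also appear.

Dolbilin and Magazinov (2015) consider Euclidean Delone sets in which, around each point, the whole cluster of twice the covering radius is centrally symmetric. They prove that such a set is globally symmetric about each point; see also Dolbilin (2016, Theorem 2). Our induction, which reflects a far point through an intermediate one, is a spherical form of theirs. It needs only the symmetry of the Voronoi cells, and it can be made quantitative.

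Winter (2019) gives a different metric characterization of root systems, through inscribed zonotopes with equal edges. None of these works concerns the relative diameter.

## 4 Dictionaries with the Smallest Relative Diameter

**Theorem 4.1 (Classification).** *Let $\mathcal A$ be a dictionary.*

1. *We have $\varphi(a)=2$ for every atom if and only if $\mathcal A$ is a root system with no component $\mathsf B_n$, $n\ge14$.*
2. *The Lasso bound (2.1) holds if and only if $\mathcal A$ is a root system with no component $\mathsf B_n$, $n\ge14$, and no component $\mathsf D_n$, $n\ge9$.*

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 4.2.** *Let $\mathcal A$ be an irreducible root system.*

*(a) We have $\varphi=2$ at every atom, except that in type $\mathsf B_n$,*
$$\varphi^2(\pm e_i)=\max\{4,\ \tfrac32n-(n-2)\sqrt2\}.$$

*(b) If $s(\beta)\ge2$, then $\varphi^2(\beta)\le4s(\beta)$, unless the type is $\mathsf B_n$ with $n\ge14$ or $\mathsf D_n$ with $n\ge9$.*

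*(c) In type $\mathsf D_n$, we have $s(e_1)=2$ and $\varphi^2(e_1)\ge4+n/2$.*

*Proof of Theorem 4.1.* By Lemma 2.2, either condition on $\varphi$ makes every $F(a)$ symmetric about $a$. So $\mathcal A$ is a root system by Theorem 3.1.

For a root system, $\mathcal B^\star$ and its faces are products over the components. Hence both $\varphi^2$ and $s$ are additive over the components, and each condition holds if and only if it holds in every component. Lemma 4.2 now gives both statements, because $\frac32n-(n-2)\sqrt2$ increases with $n$ and equals $3.943\ldots$ at $n=13$ and $4.029\ldots$ at $n=14$. ∎

### 4.1 Examples

**Lasso and zero-sum Lasso.** The $\ell_1$ norm has $p$ components of type $\mathsf A_1$. Type $\mathsf A_n$ gives $\|\beta\|_1/\sqrt2$ on zero-sum vectors, which is the penalty used for compositional covariates (Lin et al., 2014). By Theorem 4.1, a polyhedral structure norm obeying (2.1) splits into orthogonal blocks, and every block of dimension at least $14$ is a zero-sum $\ell_1$ norm.

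**Doubly-sparse norms.** The atoms of the $(k\square1)$-norm of Jalali et al. (2019) have $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Let $k\ge3$, and let $a,b$ be atoms differing in one sign. Then $\sigma_ab$ has an entry of magnitude $(3-4/k)/\sqrt k$, so it is not an atom. Hence $\varphi>2$ at the atoms.

For $k=2$ and $p\ge4$ the dictionary is $\mathsf D_p$. This norm is optimal at its atoms in every dimension, but obeys (2.1) only for $p\le8$. The variant $\widetilde{\mathcal S}_{2,1}$ of that paper, which also admits one-sparse vectors, gives $\mathsf B_p$. It has either property exactly when $p\le13$.

## 5 Dimension-Free Stability

In a fixed dimension, a qualitative stability statement can be sought by compactness. High-dimensional estimation calls for constants that depend neither on $p$ nor on the number of atoms.

**Theorem 5.1 (Stability).** *For each $\delta\in(0,1]$ there are $\eta_0,C>0$, depending only on $\delta$, with the following property. Let $0\le\eta\le\eta_0$, and let $\mathcal A\subset\mathbb R^p$ be a dictionary such that*
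$$\langle a,b\rangle\le1-\delta\ \text{ for distinct atoms},\qquad\varphi^2(a)\le4+\eta^2\ \text{ for all atoms}.$$
*Then there are a root system $\Phi\subset\mathbb R^r$ with no component $\mathsf B_n$, $n\ge14$, a bijection $a\mapsto\hat a$ from $\mathcal A$ to $\Phi$, and a linear map $T:\mathbb R^r\to\mathbb R^p$ such that, for all atoms $a,b$,*
$$|\langle a,b\rangle-\langle\hat a,\hat b\rangle|\le C\eta,\qquad\|T\hat a-a\|\le C\eta.\tag{5.1}$$

The proof is given in Appendix B. The second estimate is in the structure norm itself. Comparing support functions therefore gives
$$(1-C\eta)\mathcal B\subseteq T(\operatorname{conv}\Phi)\subseteq(1+C\eta)\mathcal B.$$

The first estimate yields gaps. In a root system, the largest inner product between distinct roots is either nonpositive or at least $\frac12$. So there is an absolute $c>0$ such that every dictionary with coherence in $[0.1,0.4]$, in any dimension, has an atom with $\varphi\ge2+c$.

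**Remark 5.2 (The rate is optimal).** Let $\mathcal A=\{\pm a_1,\dots,\pm a_p\}$ for a basis with dual basis $d_1,\dots,d_p$. Then $\mathcal B^\star=\sum_j[-d_j,d_j]$. The support functions of $\mathcal B^\star$ and $F(a_i)$ differ by $|\langle d_i,v\rangle|-\langle d_i,v\rangle$, so $\varphi(a_i)=2\|d_i\|_2$. For $p=2$ and $\langle a_1,a_2\rangle=t$, this gives $\varphi^2=4/(1-t^2)$, that is, $\eta\sim2|t|$ as $t\to0$. The only root system with four elements is orthogonal, so the first error in (5.1) is $|t|$.

**Remark 5.3 (Separation is needed).** Increasingly fine symmetric nets of the sphere in $\mathbb R^3$ have $\varphi\to2$. Any two of their atoms are joined by a chain of nearly parallel atoms. A root system with nearly the same Gram matrix would therefore be a single polygon. But a polygon does not contain three nearly orthogonal vectors.

## 6 Discussions

**Redundancy near the optimum.** The rank $r$ in Theorem 5.1 is not claimed to equal $p$. Whether $r/p$ must tend to $1$ as $\eta\to0$ is left open. For incoherent dictionaries, this asks whether substantial overcompleteness always keeps $\varphi$ away from $2$.

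**Infinite dictionaries.** Finiteness is used in the choice of an extremal pair in Theorem 3.1. The group Lasso norm with disjoint groups also has $\varphi=2$ at its atoms, and lies outside our classification. Finite unions of subspaces, which include all doubly-sparse norms, are a natural next case.

## Appendix A. Computing $\varphi$ for the Irreducible Root Systems

This appendix proves Lemma 4.2. Distance to a convex set is a convex function, so only the vertices $z$ of $\mathcal B^\star$ need to be tested. We write $s=s(\beta)$, $h=1/\sqrt2$ and $R=\max_{z\in\mathcal B^\star}\|z\|_2$. We always have $\varphi^2\le4R^2$. In types $\mathsf A$, $\mathsf B$ and $\mathsf D$, the coordinate support $S$ of $\beta$ has size $k\le2s$.

### A.1 Type $\mathsf A_n$

The dual ball consists of the zero-sum vectors with $\max_iz_i-\min_iz_i\le\sqrt2$. It is the orthogonal projection of the cube $[-h,h]^{n+1}$. Lift $z$ to the cube, replace the coordinates in $S$ by $h\operatorname{sign}\beta_i$, and project back. The result lies in $F(\beta)$, at squared distance at most $2k\le4s$ from $z$. This proves (a) and (b).

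### A.2 Types $\mathsf B_n$ and $\mathsf D_n$

Put $\rho=1$ for $\mathsf B_n$ and $\rho=\sqrt2$ for $\mathsf D_n$, and let $t=\sqrt2-\rho$. Then
$$\mathcal B^\star=\{z:\ |z_i|\le\rho,\ \ |z_i|+|z_j|\le\sqrt2\ \text{ for } i\ne j\}.$$
Call the signed permutations of $(h,\dots,h)$ *flat*, and those of $(\rho,t,\dots,t)$ *peaked*. These vectors have convex hull $\mathcal B^\star$. Indeed, for $z\in\mathcal B^\star$, the vector $|z|$ is dominated by a permutation of $(u,\sqrt2-u,\dots,\sqrt2-u)$, where $u=\max\{h,\|z\|_\infty\}\in[h,\rho]$.

**The atom $h(e_1+e_2)$.** We move each vertex into the subdifferential by a distance of at most $2$.

- If $z$ is flat, replace $(z_1,z_2)$ by $(h,h)$.
- If $z$ has its peak in position $1$, replace $(z_1,z_2)$ by $(t,\rho)$. Each coordinate moves by at most $\rho+t=\sqrt2$. Position $2$ is symmetric.
- If the peak is in position $j\ge3$, replace $(z_1,z_2,z_j)$ by $(h,h,h\operatorname{sign}z_j)$. The squared distance is at most $2(t+h)^2+(\rho-h)^2<3$.

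**The atom $e_1$ of $\mathsf B_n$.** Here $F(e_1)=\{1\}\times[-t,t]^{n-1}$. The largest squared distance from a peaked vector is $\max\{4,(1+t)^2+(1-t)^2\}=4$. The largest from a flat vector is
$$(1+h)^2+(n-1)(1-h)^2=\tfrac32n-(n-2)\sqrt2.$$
By symmetry, this proves (a).

**Vectors with $s\ge2$.** The face $F(\beta)$ contains a flat or peaked vector $g$, and it is invariant under sign changes outside $S$. Hence
$$\operatorname{dist}^2(z,F(\beta))\le\sum_{i\in S}(|z_i|+|g_i|)^2+\sum_{i\notin S}(|z_i|-|g_i|)_+^2.$$
There are three cases.

- If $z$ and $g$ are both flat, the right-hand side is $2k\le4s$.
- If exactly one is flat, then since $h-t=\rho-h$, it is at most
$$(\rho+h)^2+(k-1)(t+h)^2+(n-k)(\rho-h)^2.$$
For $\mathsf D_n$ with $n\le8$, this equals $4+n/2\le8$. For $\mathsf B_n$ with $n\le13$, it is at most $2.92+1.26(2s-1)+1.03\le4s$.
- If both are peaked, then $\|z-g\|_2^2\le8$ in type $\mathsf D_n$. In type $\mathsf B_n$, the right-hand side is at most $4(1+(k-1)t^2)+(1-t)^2\le3.66+1.38s\le4s$.

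This proves (b). Finally, in type $\mathsf D_n$ we have $s(e_1)=2$ and $F(e_1)=\{\sqrt2e_1\}$. The vector $(-h,\dots,-h)$ is at squared distance $4+n/2$ from this point, which proves (c).

### A.3 Type $\mathsf I_2(m)$

The dual ball is a regular $2m$-gon with $R=1/\cos(\pi/2m)\le\sqrt2$, which gives (b). Two non-antipodal vertices are at distance at most $2R\cos(\pi/2m)=2$. No vertex is antipodal to both endpoints of the edge $F(a)$, which gives (a).

### A.4 The Exceptional Types

**Lemma A.1.** *Suppose that distinct atoms of a root system have inner products at most $\mu\in(0,1)$, and that $\mu R^2\le12(1-\mu)$. Then $\varphi(a)=2$ for every atom.*

*Proof.* Write $z\in\mathcal B^\star$ as $z=ta+w$ with $w\perp a$. Put $u=1-|t|\in[0,1]$ and $\kappa=(1-\mu)/(1-\mu|t|)$. By reflection, $|t|a+w\in\mathcal B^\star$. So an atom $b\ne a$ with $m=\langle a,b\rangle$ satisfies $\langle b,w\rangle\le1-m|t|$.

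The function $m\mapsto(1-m)/(1-m|t|)$ is nonincreasing on $[-1,\mu]$. Hence $m+\kappa\langle b,w\rangle\le1$, and $a+\kappa w\in F(a)$. By the AM–GM inequality,
$$(1-\kappa)^2=\frac{\mu^2u^2}{(1-\mu+\mu u)^2}\le\frac{\mu u}{4(1-\mu)}.$$
Therefore $\|z-a-\kappa w\|_2^2\le(2-u)^2+3u\le4$. ∎

**Types $\mathsf F_4,\mathsf H_3,\mathsf H_4$.** We may take $\mu=\cos(\pi/5)<6/7$. Both (a) and (b) then follow once $R^2\le2$.

In standard coordinates, all three systems contain $\pm e_i$, so $\|z\|_\infty\le1$. The systems $\mathsf F_4$ and $\mathsf H_4$ contain $\frac12(\pm1,\pm1,\pm1,\pm1)$, so $\|z\|_1\le2$. The system $\mathsf H_3$ contains the cyclic shifts of $\frac12(\pm\tau,\pm1,\pm\tau^{-1})$, where $\tau$ is the golden ratio. Adding three of these constraints gives $\|z\|_1\le3/\tau<2$. In each case $\|z\|_2^2\le\|z\|_1\|z\|_\infty\le2$.

**Types $\mathsf E_6,\mathsf E_7,\mathsf E_8$.** All inner products lie in $\{0,\pm\frac12,\pm1\}$. The part of $\mathcal B^\star$ in the dominant chamber is cut out by the highest root; see also Cellini and Marietti (2015). It is the simplex with vertices $0$ and $\sqrt2\,\omega_i/m_i$. Here the $\omega_i$ are the fundamental weights of $\sqrt2\mathcal A$, and the $m_i$ are the coefficients of the highest root. The data are as follows (Bourbaki, 2002, Plates V–VII).

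| Type | $m_i$ | Squared length of $\omega_i$ |
|---|---|---|
| $\mathsf E_6$ | 1, 2, 2, 3, 2, 1 | 4/3, 2, 10/3, 6, 10/3, 4/3 |
| $\mathsf E_7$ | 2, 2, 3, 4, 3, 2, 1 | 2, 7/2, 6, 12, 15/2, 4, 3/2 |
| $\mathsf E_8$ | 2, 3, 4, 6, 5, 4, 3, 2 | 4, 8, 14, 30, 20, 12, 6, 2 |

Thus $R^2\le3$. A vertex with $\|z\|_2^2>2$ has $m_i=1$, so its inner products with all atoms are integers. Lemma A.1 gives (a), and $4R^2\le12$ gives (b) for $s\ge3$.

Let $s=2$. The atoms in a plane spanned by two atoms form a square or a hexagon. So $\beta$ is a nonnegative combination of atoms $a,b$ with $\langle a,b\rangle\in\{0,\frac12\}$, and $F(\beta)\supseteq F(a)\cap F(b)$. Let $z$ be a vertex of $\mathcal B^\star$.

If $\langle a,b\rangle=\frac12$, then $g=\frac23(a+b)$ lies in $F(a)\cap F(b)$. Since $\langle z,g\rangle\ge-\frac43$, we get $\|z-g\|_2^2\le3+\frac43+\frac83=7$.

If $\langle a,b\rangle=0$, then $g=a+b$ lies in $F(a)\cap F(b)$. We have $\|z-g\|_2^2\le8$ whenever $\|z\|_2^2\le2$ or $\langle z,g\rangle\ge-1$. In the remaining case, integrality forces $\langle a,z\rangle=\langle b,z\rangle=-1$. Reflecting $z$ in $a^\perp$ and $b^\perp$ then gives $z+2g\in F(a)\cap F(b)$, at squared distance $8$ from $z$. This completes the proof of Lemma 4.2. ∎

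## Appendix B. Proofs: Stability

*Proof of Theorem 5.1.* Constants in $O(\eta)$ depend only on $\delta$. We decrease $\eta_0$ finitely many times, each time depending only on $\delta$. Distinct atoms are at distance at least $\sqrt{2\delta}$.

**Step 1: $K_a$ is nearly symmetric.** Let $a+w\in F(a)$ and let $c\ne a$ be an atom. Lemma 2.2 gives $\langle c,a-w\rangle\le1+\eta$, so $\langle-P(c),w\rangle\le1+\eta/\delta$. By polarity,
$$-\theta K_a\subseteq K_a,\qquad\theta=(1+\eta/\delta)^{-1}.\tag{B.1}$$

**Step 2: $\mathcal A$ is nearly closed under reflections.** Let $\xi(t)$ be the maximum of $\min_{b'\in\mathcal A}\|\sigma_ab-b'\|$ over atoms $a,b$ with $\langle a,b\rangle\ge t$. Set $\xi(t)=0$ for $t\ge1$. We claim that
$$\xi(t)\le\max\{O(\eta),\,13\,\xi(t+\delta^2/4)\}\quad\text{whenever }\ \xi(t+\delta^2/4)\le\delta^2/12.\tag{B.2}$$
Fix distinct atoms with $\gamma=\langle a,b\rangle\ge t$, and use the notation of Section 3.1.

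*Case 1: $\Delta(c)\ge\delta^2/2$ for all atoms $c\ne a,b$.* Let $\ell=\langle b,\cdot\rangle$. By (3.2), $\ell(P(b))=1+\gamma$, while $\ell(P(c))\le1+\gamma-\delta^2/4$ for all such $c$.

By (B.1), some atom $b'\ne a$ has $\ell(P(b'))\le-\theta(1+\gamma)$. Again by (B.1), the point $-\theta P(b')$ lies in $K_a$, and $\ell$ is at least $\theta^2(1+\gamma)$ there. Write this point as a convex combination of projected atoms. The total weight on points other than $P(b)$ is at most $8(1-\theta^2)/\delta^2=O(\eta)$.

Every projected atom has $\|P(c)\|\le2/\delta$. Hence $\|P(b')+P(b)\|=O(\eta)$. Since $\|\cdot\|_2\le\|\cdot\|$, the map $P^{-1}$ in (3.1) is Lipschitz for $\|\cdot\|$ on $\{v\in a^\perp:\|v\|\le2/\delta\}$, with a constant depending only on $\delta$. Therefore $\|b'-\sigma_ab\|=O(\eta)$.

*Case 2: $\Delta(c)<\delta^2/2$ for some atom $c\ne a,b$.* By (3.3), each of $x$, $y$ and $\langle a,\sigma_cb\rangle$ exceeds $t+\delta^2/2$. Write $\xi=\xi(t+\delta^2/4)$. Since $\xi\le\delta^2/12$, we can choose atoms $b_1,b_2,c_2$ in turn with
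$$\|b_1-\sigma_cb\|\le\xi,\qquad\|b_2-\sigma_ab_1\|\le\xi,\qquad\|c_2-\sigma_ac\|\le\xi.$$
The number $y'=\langle c_2,b_2\rangle$ satisfies $|y'-y|\le3\xi$, so $y'\ge t+\delta^2/4$. Hence some atom $b_3$ has $\|b_3-\sigma_{c_2}b_2\|\le\xi$. Now
$$\sigma_ab-\sigma_{c_2}b_2=2y(\sigma_ac-c_2)+2(y-y')c_2+\sigma_a(b_1-\sigma_cb)+(b_2-\sigma_ab_1).$$
As $\|\sigma_av\|\le3\|v\|$, the four terms have norms at most $2\xi$, $6\xi$, $3\xi$ and $\xi$. So $\|\sigma_ab-b_3\|\le13\xi$, and (B.2) follows.

Applying (B.2) $\lceil8/\delta^2\rceil$ times gives $\xi(-1)=O(\eta)$. By separation, for each pair of atoms there is a unique atom $a*b$ with
$$\|a*b-\sigma_ab\|=O(\eta),\tag{B.3}$$
and $a*(a*b)=b$.

**Step 3: rounding the Gram matrix.** Let $M=\lceil4\pi/\sqrt{2\delta}\rceil$, and let $a,b$ be atoms at angle $\vartheta$. Starting from $u_0=v_0=a$ and $u_1=v_1=b$, define
$$u_{j+1}=u_j*u_{j-1},\qquad v_{j+1}=\sigma_{v_j}v_{j-1}.$$
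By (B.3), $\|u_j-v_j\|_2=O(\eta)$ for $j\le M$. The points $v_j$ advance along a great circle in steps of $\vartheta$. By the pigeonhole principle, some $1\le m\le M$ has $\|v_m-v_0\|_2\le2\pi/M\le\sqrt{2\delta}/2$. Separation forces $u_m=u_0$, and so $\|v_m-v_0\|_2=O(\eta)$. Thus $\langle a,b\rangle$ is within $O(\eta)$ of a unique element $G(a,b)$ of the finite set
$$\Gamma=\{\cos(\pi j/m):j\in\mathbb Z,\ 1\le m\le M\}.$$

The matrix $G$ is symmetric, has unit diagonal, and has off-diagonal entries less than $1$. It also satisfies
$$G(-a,c)=-G(a,c),\qquad G(a*b,c)=2G(a,b)G(a,c)-G(b,c).\tag{B.4}$$
Indeed, the two sides of each identity differ by $O(\eta)$ and range over finite sets depending only on $\delta$.

Let $U=\mathbb R^{\mathcal A}/\ker G$, with the bilinear form induced by $G$. Let $\hat a\in U$ be the image of the coordinate vector of $a$. These images are distinct and span $U$. By (B.4), the set $\Phi=\{\hat a\}$ is symmetric and is permuted by the maps $v\mapsto v-2G(\hat a,v)\hat a$. These maps therefore generate a finite group, which preserves some positive definite inner product $(\cdot,\cdot)$. Each map is an orthogonal reflection for that inner product, so
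$$(\hat a,v)=G(\hat a,v)\,(\hat a,\hat a)\quad\text{for all }v\in U.$$

In particular, $(\hat a,\hat a)=(\hat b,\hat b)$ whenever $G(a,b)\ne0$. Consider the graph joining such pairs. On the span of each connected component, $G$ is a positive multiple of $(\cdot,\cdot)$. Different components are orthogonal for both forms. Hence $G$ is positive definite, and $\Phi$ is a root system in $(U,G)\cong\mathbb R^r$. This proves the first estimate in (5.1).

**Step 4: the linear map.** On the span of a component $\Phi_i$ of rank $r_i$, define
$$Tv=\frac{r_i}{|\Phi_i|}\sum_{\hat c\in\Phi_i}G(v,\hat c)\,c.$$
The symmetric operator $v\mapsto\sum_{\hat c\in\Phi_i}G(v,\hat c)\hat c$ commutes with the irreducible reflection group of $\Phi_i$, so it is scalar. Taking traces gives $\sum_{\hat c\in\Phi_i}G(a,c)^2=|\Phi_i|/r_i$ for $\hat a\in\Phi_i$.

The involution $c\mapsto a*c$ preserves this component and the value $G(a,c)$. By (B.3), $\|c+a*c-2G(a,c)a\|=O(\eta)$. Consequently,
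$$\|T\hat a-a\|=\frac{r_i}{2|\Phi_i|}\Big\|\sum_{\hat c\in\Phi_i}G(a,c)\big(c+a*c-2G(a,c)a\big)\Big\|\le O(\eta)\frac{r_i}{|\Phi_i|}\sum_{\hat c\in\Phi_i}|G(a,c)|.$$
The nonzero elements of $\Gamma$ are bounded away from zero. So $|G(a,c)|$ is at most a constant times $G(a,c)^2$, and the right-hand side is $O(\eta)$.

**Step 5: excluding large $\mathsf B_n$.** Suppose that $\Phi$ has a component $\mathsf B_n$ with $n\ge14$. Let $a_1,\dots,a_{14}$ be the atoms corresponding to $e_1,\dots,e_{14}$. With $h=1/\sqrt2$, put $z=h(-a_1+a_2+\dots+a_{14})$. The first estimate in (5.1) gives $\langle c,z\rangle\le1+O(\eta)$ for all atoms $c$. Hence $\operatorname{dist}(z,\mathcal B^\star)=O(\eta)$.

The second estimate gives $\|h(a_1+a_j)\|\le1+O(\eta)$ for $2\le j\le14$. So every $g\in F(a_1)$ has $\langle a_j,g\rangle\le\sqrt2-1+O(\eta)$, and therefore
$$\langle a_1,g-z\rangle\ge1+h-O(\eta),\qquad\langle a_j,z-g\rangle\ge1-h-O(\eta).$$
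The Gram matrix of $a_1,\dots,a_{14}$ is $I+O(\eta)$. It follows that
$$\varphi^2(a_1)\ge(1+h)^2+13(1-h)^2-O(\eta)>4.02-O(\eta).$$
For small $\eta_0$ this contradicts $\varphi^2(a_1)\le4+\eta^2$. ∎

## References

N. Bourbaki. *Lie Groups and Lie Algebras, Chapters 4–6.* Springer, 2002.

P. Cellini and M. Marietti. Polar root polytopes that are zonotopes. *Séminaire Lotharingien de Combinatoire*, 73:B73a, 2015.

V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

N. Dolbilin. Delone sets: local identity and global symmetry. arXiv:1608.06842, 2016.

N. Dolbilin and A. Magazinov. Locally antipodal Delaunay sets. *Russian Mathematical Surveys*, 70, 2015.

J. E. Humphreys. *Reflection Groups and Coxeter Groups.* Cambridge University Press, 1990.

A. Jalali, A. Javanmard, and M. Fazel. New computational and statistical aspects of regularized regression with application to rare feature selection and aggregation. arXiv preprint, April 2019.

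W. Lin, P. Shi, R. Feng, and H. Li. Variable selection in regression with compositional covariates. *Biometrika*, 101, 2014.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 2016.

D. S. Rajan and A. M. Shende. A characterization of root lattices. *Discrete Mathematics*, 161, 1996.

M. Winter. Classification of vertex-transitive zonotopes. arXiv:1912.10469, 2019.
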